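\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\pibh}{\hat{\pi}_{0,BH}}
\newcommand{\asto}{\stackrel{a.s.}{\to}}

\title{\textbf{A Short Proof That the BH Estimator of the Proportion of Null Hypotheses Tends to One}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{das} states that, for independent p-values, the Benjamini--Hochberg (BH) estimator of the proportion $\pi_0$ of true null hypotheses tends to $1$ almost surely, whatever the value of $\pi_0$. This article gives a two-step proof: some short interval near the smallest p-value contains no p-value, and such an interval forces the estimator to stop. The proof needs no density and no distribution theory of order statistics, and it avoids an incorrect step in the original argument. The same idea proves the theorem under $m$-dependence, where it had been suggested by simulations.
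\end{abstract}

\section{Introduction}
For independent tests, the procedure of \citet{bh95} at nominal level $\alpha$ has false discovery rate at most $\pi_0\alpha$, where $\pi_0$ is the proportion of true null hypotheses. An estimate of $\pi_0$ therefore allows one to raise the nominal level and gain power. \citet{ss} read such an estimate from a plot of the ordered p-values. \citet{hb90} and \citet{bh00} turned the plot into a stopping rule, which gives the lowest slope estimator, or BH estimator. \citet{storey} instead counted the p-values above a fixed threshold, and \citet{ln} studied thresholds chosen by stopping rules. The BH estimator is very conservative in simulations. \citet{mlj} explained this informally: the rule has a chance to stop at every p-value, so it tends to stop early. \citet{gao} discussed the same effect for rules that search a fine grid.

\citet{das} stated the precise result, namely that the BH estimator converges almost surely to $1$. The argument there integrates the joint density of all the order statistics to find the distribution of the stopping index, and then applies the Borel--Cantelli lemma. The value given for the integral is correct under the global null, but not in general (see Section \ref{compare}). We are not aware of another proof.

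In this article we keep Das's plan of proving early stopping through the Borel--Cantelli lemma, but we replace the distribution of the stopping index by the existence of one empty interval. That random points leave gaps is a classical fact about spacings and occupancy \citep{pyke,dr}. The version needed here takes a few lines, and we prove it. The only other result used in the main proof is the strong law of large numbers.

\section{The model}
Let $P_1,P_2,\dots$ be independent p-values in $[0,1]$ with common cdf
\[
F=\pi_0F_0+(1-\pi_0)F_1,\qquad 0\le\pi_0\le1,
\]
where $F_0$ is the $Unif[0,1]$ cdf and $F_1$ is the cdf under the alternative. We assume only that
\begin{equation}\label{A}
F\text{ takes arbitrarily small positive values.}
\end{equation}
Every continuous cdf satisfies \eqref{A}, so this includes the setting of \citet{das}, where $F$ has a density. When $\pi_0>0$, condition \eqref{A} just says that the p-values are almost surely nonzero.

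\section{Almost sure limit of the BH estimator}
Let $P_{(1)}\le\dots\le P_{(n)}$ be the first $n$ p-values in increasing order. The estimator is defined in two stages.
\begin{itemize}
\item Put $S_i=(1-P_{(i)})/(n+1-i)$, and let $j$ be the first index $i\ge2$ with $S_i<S_{i-1}$.
\item Put $\hat n_0=\min\{\lfloor 1/S_j\rfloor+1,\,n\}$ and $\pibh=\hat n_0/n$.
\end{itemize}
We read $1/0$ as $\infty$. If the slopes never decrease we take $j=n$; this convention plays no role.

\begin{tcolorbox}
\begin{theorem}\label{main}
If the p-values are independent with a common cdf satisfying \eqref{A}, then
\[
\pibh\asto1\quad\text{as }n\to\infty.
\]
In particular, $\pibh$ is inconsistent at every $\pi_0<1$.
\end{theorem}
\end{tcolorbox}

This contains the main result of \citet{das}, which is Theorem 3.3 there ($0<\pi_0<1$). It also gives that paper's Theorem 3.2 (the global null) and Theorem 3.1 (inconsistency).

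\subsection{Proof of theorem \ref{main}}
Fix $0<\epsilon<1/2$. By \eqref{A} and right continuity, there are $s<t$ with $0<F(s)\le F(t)<\epsilon$. For large $n$, put $r=\lfloor (t-s)n/4\rfloor$ and cut $(s,t]$ into $2r$ equal intervals, called \emph{cells}. Each cell has length at least $2/n$. Consider the following statements about $P_1,\dots,P_n$.
\begin{itemize}
\item[(I)] At least one p-value is at most $s$, and at least $(1-\epsilon)n$ p-values exceed $t$.
\item[(II)] Some cell contains no p-value.
\end{itemize}

\noindent\textbf{Step 1: Almost surely, (I) and (II) hold for all large $n$.}
For (I), this is the strong law of large numbers. For (II), inspect the cells one at a time, in increasing order of their probability under $F$. Given which p-values lie in each of the cells already inspected, the other p-values are independent, with law $F$ conditioned to avoid those cells. At each of the first $r$ inspections, the current cell is the least likely of at least $r$ uninspected cells. Each remaining p-value therefore falls in it with conditional probability at most $1/r$, and the cell is empty with conditional probability at least $(1-1/r)^n$. Hence
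\[
\Pr(\text{(II) fails})\le\big(1-(1-1/r)^n\big)^r .
\]
Since $(1-1/r)^n\to e^{-4/(t-s)}>0$ and $r$ grows linearly in $n$, these probabilities are summable. The Borel--Cantelli lemma gives the claim.

\medskip
\noindent\textbf{Step 2: (I) and (II) imply $\pibh\ge1-\epsilon$.}
Take an empty cell, and let $i$ be the first index for which $P_{(i)}$ lies to its right. By (I), this index exists, $i\ge2$, and $n+1-i\ge(1-\epsilon)n>n/2$. Therefore
\[
S_{i-1}\le\frac1{n+2-i}<\frac2n\le P_{(i)}-P_{(i-1)} .
\]
The definition of the slopes now gives
\[
(n+1-i)(S_i-S_{i-1})=S_{i-1}-(P_{(i)}-P_{(i-1)})<0 .
\]
So $j\le i$, and $1/S_j\ge n+1-j\ge(1-\epsilon)n$. Thus $1-\epsilon\le\pibh\le1$.

\medskip
Letting $\epsilon\to0$ along a sequence completes the proof. \qed

\subsection{Comparison with the original argument}\label{compare}
The proof of Theorem 3.3 in \citet{das} writes $\Pr(j>k)$ as an $n$-fold integral and asserts that its value does not depend on $F$. This assertion is false. For $n=2$, if $1-P_1$ has a continuous cdf $G$, then
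\[
\Pr(S_2<S_1)=2\int_0^1G(y/2)\,dG(y).
\]
Under the global null this equals $1/2$. If $\pi_0=1/2$ and the alternative density is $2(1-x)$, then $G(y)=(y+y^2)/2$ and it equals $19/48$. The difference persists as $n\to\infty$: the calculation in Section 3.1 of that paper gives the limits $e^{-1}$ and $e^{-3/2}$ for $\Pr(S_2<S_1)$ in these two models.

A proof must therefore allow for the shape of $F$. The density can be unbounded, as it is in the Gaussian mean test, and the rule rarely stops where the density is large. In Step 1 this is handled simply by inspecting the least likely cells first.

\subsection{The limit under $m$-dependence}
On the evidence of simulations, \citet[Section 3.3]{das} expected the same limit for $m$-dependent p-values. We use this term in the usual sense: for every $k$, the families $(P_i)_{i\le k}$ and $(P_i)_{i>k+m}$ are independent. Step 2 is deterministic, so only Step 1 has to be adapted.

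\begin{tcolorbox}
\begin{theorem}\label{dep}
Let $P_1,P_2,\dots$ be $m$-dependent p-values, for some $m\ge0$, whose marginal distributions belong to a finite set of continuous distributions. Then $\pibh\asto1$ as $n\to\infty$.
\end{theorem}
\end{tcolorbox}

The proof is in the appendix. Stationarity is not required, and the theorem covers the Gaussian moving averages used in those simulations. The case $m=0$ covers independent tests in which each hypothesis is fixed in advance as true or false, even if the fraction of true nulls varies with $n$.

\section{Remarks}
Condition \eqref{A} cannot be dropped. Let $F_1$ be the point mass at $0$, let $1/2<\pi_0<1$, and let $N$ be the number of zeros among $P_1,\dots,P_n$. Run the proof of Theorem \ref{main} with $s=0$ and any $t>0$ and $\epsilon$ satisfying $F(t)<\epsilon<1/2$. Almost surely, for large $n$, the interval $(t,2t]$ contains a p-value, so $P_{(j)}\le P_{(i)}\le2t$. Also $j>N$, because the first $N$ slopes increase. Hence $1/S_j\le(n-N)/(1-2t)$. Letting $n\to\infty$ and then $t\to0$ gives $\limsup\pibh\le\pi_0<1$.

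Convergence of the empirical cdf is not enough to force early stopping. Suppose that $F$ is continuous, concave and strictly increasing on $[0,1]$, and place the p-values exactly at the quantiles $x_i=F^{-1}(i/(n+1))$. Then $(n+1)S_i=(1-x_i)/(1-F(x_i))$, which never decreases. Early stopping comes from the irregular spacing of a random sample, and one empty cell is all the irregularity that the proof needs.

\section{Appendix}
\subsection{Proof of theorem \ref{dep}}
We use the classical device of separating long blocks by short ones \citep[see][]{hr}, together with the following inequality of \citet{mcd}. If $Z$ is a function of $b$ independent random vectors, and changing one vector changes $Z$ by at most $L$, then
\begin{equation}\label{bd}
\Pr(Z\le E[Z]-u)\le\exp\big(-2u^2/(bL^2)\big)\qquad\text{for all }u>0.
\end{equation}

Suppose that $d$ distinct marginal cdfs occur infinitely often, and let $H$ be their sum. Fix $0<\epsilon<1/2$. By continuity there are $s<t$ with $0<H(s)\le H(t)<\epsilon$. Define $r$ and the $2r$ cells as before. By Step 2, it suffices to show that almost surely (I) and (II) hold for all large $n$.

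Sort the p-values by their marginal cdf and by the residue of their index modulo $m+1$. This gives finitely many i.i.d.\ subsequences. The strong law, applied to each infinite one, gives (I).

For (II), select the $r$ cells of least $H$-mass. Each has $H$-mass at most $d/r$. Put
\[
c=\frac{t-s}{4}\,e^{-4d/(t-s)}
\]
and fix an integer $L>2m/c$. Divide $1,\dots,n$ into $b=\lfloor n/L\rfloor$ consecutive blocks of length $L$ and a remainder. Set aside the remainder, the last $m$ indices of each block, and the finitely many indices whose cdf is not a summand of $H$. The number of indices set aside is at most $mn/L+O(1)$, which is at most $cn/2$ for large $n$.

The retained p-values form $b$ independent vectors, each with at most $L$ coordinates. Let $Z$ be the number of selected cells that contain no retained p-value. By the union bound, a given vector has a coordinate in a given selected cell with probability at most $Ld/r$. Hence, for large $n$,
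\[
E[Z]\ge r(1-Ld/r)^b=(c+o(1))n\ge 3cn/4 .
\]
Changing one vector changes $Z$ by at most $L$, so \eqref{bd} gives
\[
\Pr(Z\le cn/2)\le\exp\big(-c^2n/(8L)\big).
\]
By the Borel--Cantelli lemma, almost surely $Z>cn/2$ for all large $n$. The p-values that were set aside can fill at most $cn/2$ of these cells, so (II) holds. \qed

\end{document}
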